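# Exponentially Reliable Agreement Distillation: Exact Communication Costs at and beyond Reverse Hypercontractivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agreement distillation, Alice extracts a key of min-entropy $k$ from her part of a correlated source, and Bob must recover it. We ask how much communication is needed for failure probability $e^{-\gamma k}$, with unlimited samples and $k\to\infty$. For every finite source, the cost of interactive protocols is given exactly by the reverse hypercontractivity constants. One-way protocols can obey a strictly stronger converse. For the rare-event Z-channel with parameter $t\le 1/20$, we determine the one-way cost for every $\gamma>0$. It rises to the cost of sending the whole key, while the interactive cost does not depend on $\gamma$. For the doubly symmetric binary source, we determine the one-way cost up to at least $3/2$ times the critical exponent. For both sources, there are exponents at which interaction saves communication linear in $k$.

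## I. Introduction

Strong data-processing inequalities limit how much common randomness can be drawn from a correlated source. If $\eta_1$ is the contraction coefficient of the Kullback–Leibler divergence [2], agreeing on a key of length $k$ with vanishing error takes about $(1-\eta_1)k$ units of one-way communication [3], [7], [8]. When the *success* probability may be as small as $e^{-\gamma k}$, hypercontractivity bounds the communication fraction below by $\sup_{\alpha>1}[1-h_\alpha-\alpha'\gamma]_+$ [4]–[6]; see [9] for a survey. Hommura Moore and Esposito [1] look for converses stronger than this one. Using Rényi contraction, they improve it at finite $k$ for the doubly symmetric binary source (DSBS) and the rare-event Z-channel. For the DSBS such gains must vanish as $k\to\infty$, because the hypercontractive bound is attained [5].

We consider the regime in which the *failure* probability is $e^{-\gamma k}$. As in [1], [5], the key is a function of Alice's sample, and we allow any number of samples. For every finite source, the optimal communication fraction of interactive protocols turns out to be
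$$C_\leftrightarrow(\gamma)=\inf_{0<\alpha<1}\,[1-h_\alpha-\alpha'\gamma],$$
where $h_\alpha$ is now a reverse hypercontractivity constant. The converses of [1], [5] combine bounds on rectangle probabilities with a count of Bob's possible outputs. Such arguments apply to interactive protocols too, so they cannot prove more than $C_\leftrightarrow$.

Our main results go past this limit, with matching protocols, for both sources of [1]. For the Z-channel with $t\le1/20$ we find the one-way cost at every exponent (Theorem V.1). For the DSBS we find it on an interval that extends beyond the point where it separates from $C_\leftrightarrow$ (Theorem VI.1). Larger exponents remain open for the DSBS.

The proofs are modeled on the sphere-packing, Elias, zero-rate and straight-line bounds of channel coding [10]. Reliability functions are known at all rates for only a few channels, such as the Poisson channel [11]. Bounds for related problems with side information appear in [12], [13]. The difficulty here is that a codeword is an arbitrary set of measure $e^{-k}$, in a space of unbounded dimension.

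## II. Preliminaries

Logarithms are natural, $\alpha'=\alpha/(\alpha-1)$, and $d(\cdot\|\cdot)$ is the binary KL divergence. We also write $\mu$, $K$ and $\mu K$ for their tensor powers.

### A. Reverse hypercontractivity

Let $K$ be a Markov kernel between finite alphabets, with at least two inputs, and let $\mu$ and $\mu K$ have full support. Put $K^\star f(y)=\mathbb E[f(X)\mid Y=y]$ and
$$\eta_1=\sup_{q\ne\mu}\frac{D(qK\|\mu K)}{D(q\|\mu)}.$$
For $\alpha\in(0,1)$, let $\beta$ be the largest number in $[\alpha,1]$ with $\|K^\star f\|_{L^\alpha(\mu K)}\ge\|f\|_{L^\beta(\mu)}$ for all $f>0$. Define
$$h_\alpha=\frac{\alpha'}{\beta'}=|\alpha'|\Big(\frac1\beta-1\Big),\qquad g_\alpha(q)=\min_{V\ll K}\big\{D(qV\|\mu K)+|\alpha'|D(V\|K\mid q)\big\}.$$
The following is a form of the characterization in [16].

**Lemma II.1.** $h_\alpha=\sup_{q\ne\mu}g_\alpha(q)/D(q\|\mu)$.

*Proof.* The Gibbs variational formula gives
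$$\log\|K^\star f\|_\alpha=\max_q\{\mathbb E_q\log f-D(q\|\mu)-g_\alpha(q)/|\alpha'|\},$$
$$\log\|f\|_\beta=\max_q\{\mathbb E_q\log f-D(q\|\mu)/\beta\}.$$
Both penalties are convex and continuous in $q$. By Legendre duality, the norm inequality is equivalent to $g_\alpha\le|\alpha'|(1/\beta-1)D(\cdot\|\mu)$. ∎

### B. Setting

Alice and Bob observe $(X,Y)\sim(\mu\otimes K)^{\otimes n}$, where the protocol may choose $n$. Alice's key $Z=g_A(X)$ must satisfy $\mathbb P(Z=z)\le e^{-k}$ for all $z$. This is the min-entropy condition of [5], so our converses cover the uniform keys of [1].

The parties run a deterministic protocol with at most $e^{ck}$ transcripts. Bob computes $\widehat Z$ from $Y$ and the transcript. For $\gamma>0$, let $C_\leftrightarrow(\gamma)$ be the infimum of those $c$ for which $\mathbb P(\widehat Z\ne Z)\le e^{-\gamma k}$ is attainable for arbitrarily large $k$. Define $C_\to(\gamma)$ in the same way for a single message from Alice.

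### C. Likelihood ratios

We write $U\preceq V$ if $(U-V)_+/k\to0$ in probability, uniformly in $n$ and in the sets considered. We write $U\simeq V$ if this holds in both directions.

For a sum $M$ of martingale differences with predictable variation $\langle M\rangle$, stopping and Chebyshev's inequality give
$$\mathbb P(|M|\ge x,\ \langle M\rangle\le a)\le a/x^2.\tag{1}$$
If $dQ/dP$ is bounded, then $\mathbb E_Q\log^2(dQ/dP)=O(D(Q\|P))$, since $y\log^2y=O(y\log y-y+1)$ on bounded intervals. Hence a sum of such conditional log-likelihood ratios is $\simeq$ the sum of their conditional means, provided the latter has expectation $O(k)$. The same holds for bounded nonnegative terms.

For example, let $X\sim\mu(\cdot\mid A)$ with $\mu(A)\ge e^{-k}$, and let $q_s$ be the law of $X_s$ given $X_{<s}$. The log-likelihood ratios sum to $\log(1/\mu(A))$, so
$$\mathbb E\sum_sD(q_s\|\mu)\le k,\qquad \sum_sD(q_s\|\mu)\preceq k.\tag{2}$$

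**Lemma II.2.** *Let $(X_s,O_s)_{s\le n}$ be finite-valued, and let $\pi=\bigotimes_s\pi_s$. Suppose that the law of $O_s$ given $(X_{<s},O_{<s})$ has uniformly bounded density and divergence $r_s$ with respect to $\pi_s$, where $\mathbb E\sum r_s=O(k)$. Put*
$$\imath=\log\frac{P(O)}{\pi(O)},\qquad \Xi=\sum_s\log\frac{P(X_s\mid X_{<s},O)}{P(X_s\mid X_{<s},O_{\le s})}.$$
*Then $\imath+\Xi\simeq\sum r_s$, $\ 0\preceq\imath\preceq\sum r_s$, and $\mathbb E\Xi=O(k)$. The same holds if all laws are conditioned on a further variable.*

*Proof.* Expanding $P(X,O)$ in two ways, as in [17], gives
$$\imath+\Xi=\sum_s\log\frac{P(O_s\mid X_{<s},O_{<s})}{\pi_s(O_s)}.$$
Now use (1), together with $\mathbb Ee^{-\imath}\le1$ and $\mathbb Ee^{-\Xi}\le1$. ∎

## III. Interaction and reverse hypercontractivity

**Theorem III.1.** *For every finite source and every $\gamma>0$,*
$$C_\leftrightarrow(\gamma)=\inf_{0<\alpha<1}[1-h_\alpha+|\alpha'|\gamma],\qquad C_\to(\gamma)\le\inf_{1/2\le\alpha<1}[1-h_\alpha+|\alpha'|\gamma].$$
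*Three messages suffice to attain $C_\leftrightarrow$.*

*Proof.* **Protocols.** Sending the key attains $c=1$. Otherwise, fix $\alpha$ and a rational $q\ne\mu$, and put $D=D(q\|\mu)$. By Lemma II.1 and continuity, it suffices to attain $1-R$ whenever $0<R<g_\alpha(q)/D-|\alpha'|\gamma$.

Take $N=\lceil b^2/\mu(T_q)\rceil$ blocks of length $b$, where $T_q$ is the type class of $q$. Except with probability $e^{-b^2}$, some block has type $q$. The key is the index of such a block, or of any block if none exists. Alice chooses among the candidates by comparing tags made of further samples. With long enough tags, symmetry gives $\mathbb P(Z=z)\le2/N$, so $k=bD+O(\log b)$.

Split the indices into bins of size at most $e^{bRD}$, and let Alice send her bin. This costs $(1-R)k+O(\log k)$. Since $N\mu(T_q)=O(b^2)$, a union bound lets us analyze one fixed block of type $q$, with all other blocks unconditioned.

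Bob lists the blocks of the bin whose output type $r$ has $D(r\|\mu K)>RD$. Each conditional type $V$ has probability at most $e^{-bD(V\|K|q)}$. So Alice's block is missed with exponent at least
$$(g_\alpha(q)-RD)/|\alpha'|>\gamma D.$$
The expected number of listed blocks in a bin is polynomial in $b$. By Chernoff's bound, all lists have polynomial size except with probability $e^{-\Omega(b^2)}$.

As in [14], Bob now sends a prime modulo which the listed indices are distinct, and Alice returns her residue. The differences of these indices have polynomially many prime factors, so both messages cost $O(\log b)$.

In the one-way protocol, Bob instead chooses the block of the bin with the largest $D(r\|\mu K)$. The error exponent is at least
$$\min_V\{D(V\|K\mid q)+[D(qV\|\mu K)-RD]_+\}.$$
When $|\alpha'|\ge1$, this is again at least $(g_\alpha(q)-RD)/|\alpha'|$.

**Converse.** Let $R=\sup_\alpha(h_\alpha-|\alpha'|\gamma)\ge0$. Suppose that some $c<1-R-\delta$ is attainable, with $\delta>0$.

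For every $q$ and $\alpha$ we have $g_\alpha(q)\le(R+|\alpha'|\gamma)D(q\|\mu)$. By convex separation, some $V$ satisfies both $D(qV\|\mu K)\le RD(q\|\mu)$ and $D(V\|K\mid q)\le\gamma D(q\|\mu)$. For $V_q=(1-\delta)V+\delta K$, these bounds hold with $R+\delta$ and $(1-\delta)\gamma$ in place of $R$ and $\gamma$.

Merge keys so that each set $A_z=\{g_A=z\}$ has measure in $[e^{-k},3e^{-k}]$. Let $B_z$ be the set of $y$ for which some transcript makes Bob output $z$. Then $\sum_z\mu K(B_z)\le e^{ck}$. By Markov's inequality, some $z$ satisfies
$$\mu K(B_z)\le9e^{-(1-c)k},\qquad \mathbb P(Y\notin B_z\mid X\in A_z)\le3e^{-\gamma k}.$$

Define $Q$ by $X\sim\mu(\cdot\mid A_z)$ and $Y_s\sim V_{q_s}(\cdot\mid X_s)$. Under $Q$, (1), (2) and Lemma II.2 give
$$\log\frac{Q(Y)}{\mu K(Y)}\preceq(R+\delta)k,\qquad \log\frac{Q(Y\mid X)}{K(Y\mid X)}\preceq(1-\delta)\gamma k.$$
The first bound implies $Q(Y\in B_z)\to0$. The second then gives $\mathbb P(Y\notin B_z\mid X\in A_z)\ge e^{-(1-\delta)\gamma k-o(k)}$, a contradiction. ∎

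## IV. One-way protocols and codes

Once a one-way message is fixed, Bob's decoding sets are disjoint. Our stronger converses use this fact.

**Definition IV.1.** A *$(k,L,\varepsilon)$-code* consists of disjoint sets $B_1,\dots,B_L$ of output strings and sets $A_1,\dots,A_L$ of input strings such that $\mu(A_i)\ge e^{-k}$ and $K(B_i^c\mid x)\le\varepsilon$ for all $x\in A_i$. A pair $(R,\gamma)$ with $\gamma>0$ is *admissible* if there are codes with $k\to\infty$, $L\ge e^{Rk-o(k)}$ and $\varepsilon\le e^{-\gamma k+o(k)}$.

**Proposition IV.2.**

(a) *If $c>C_\to(\gamma)$, then $(1-c,\gamma)$ is admissible.*

(b) *If $(R,\gamma)$ is admissible and $0<\theta<1$, then so is $\big((R-(1-\theta)\eta_1)/\theta,\ \gamma/\theta\big)$.*

*Proof.* Put $A_\varepsilon(B)=\{x:K(B^c\mid x)\le\varepsilon\}$. If $\varepsilon<1/2$ and the $B_i$ are disjoint, so are the $A_\varepsilon(B_i)$. Merging indices greedily then gives a $(k,\lfloor M/2\rfloor,\varepsilon)$-code, where
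$$M=\sum_i\min\{1,e^k\mu(A_\varepsilon(B_i))\}.\tag{3}$$

(a) In a protocol with error $\varepsilon$, the inputs with conditional error at most $2\varepsilon$ have mass at least $1/2$. Some message carries at least $e^{-ck}/2$ of this mass, and each key carries at most $e^{-k}$. The decoding sets for that message give $M\ge e^{(1-c)k}/2$, with error $2\varepsilon$.

(b) Take a code and let $X\sim\mu(\cdot\mid A_i)$. Put each coordinate into a set $S$ independently with probability $\theta$. Let $O=(S,Y_{S^c})$, and let $\pi$ be the law of $O$ when $X\sim\mu$.

By (2) and Lemma II.2, the log-likelihood ratios of $O$ and of $(O,X_S)$ are, with probability $1-o(1)$, at most $r$ and $r+\theta k$ respectively, where $r=(1-\theta)\eta_1k+o(k)$. Let $B_i^o$ be the section of $B_i$ determined by $O=o$. By Markov's inequality, $X_S\in A_{4\varepsilon}(B_i^O)$ with probability at least $3/4$. Hence
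$$\tfrac12\le e^r\sum_o\pi(o)\min\{1,e^{\theta k}\mu(A_{4\varepsilon}(B_i^o))\}.$$
Sum over $i$, choose the best $o$, and apply (3) with $\theta k$ in place of $k$. ∎

## V. Case study: the rare-event Z-channel

Let $X\sim\mathrm{Bern}(t)$, $K(1\mid0)=0$ and $K(1\mid1)=t$, as in [1, Example V.8]. Throughout this section, $0<t\le1/20$ and
$$\ell=d(0\|t)=\log\frac1{1-t}\le1.026\,t.$$

**Theorem V.1.** *For $0<t\le1/20$, we have $\eta_1=\log(1-t^2)/\log(1-t)$ and $C_\leftrightarrow(\gamma)=1-\eta_1$ for all $\gamma>0$, whereas*
$$C_\to(\gamma)=\begin{cases}1-\eta_1+\gamma,&0<\gamma\le t/(1+t),\\[2pt] 1-d(\gamma\|t)/\ell,&t/(1+t)\le\gamma\le t,\\[2pt] 1,&\gamma\ge t.\end{cases}$$

To prove the converse, we move each set $A_i$ slightly toward the source law, until many of the sets share a common center $W$. Given the center, we find two sets whose outputs Bob can confuse. We first prove three lemmas.

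### A. Auxiliary inequalities

Put $\phi(u)=d(tu\|t)$. Then $\phi(0)=\ell$, $\phi(1)=\phi'(1)=0$ and $\phi''(u)=t/(u(1-tu))$.

We will use the following comparison twice. Suppose that $f(t)=f'(t)=0$, and that $r(q)=q(1-q)f''(q)$ is nonincreasing on $(0,t]$ and at most $r(t)$ on $[t,1)$. Then
$$f(q)\le f(0)\,d(q\|t)/\ell\qquad(0\le q\le1).\tag{4}$$
Indeed, $f(q)/d(q\|t)$ is the average of $r(a)$ between $q$ and $t$ with weight $|a-q|/(a(1-a))$. This average is largest at $q=0$, because $(a-q)_+/a$ increases with $a$.

**Lemma V.2.** *Let $t/(1+t)\le E<t$ and $R=d(E\|t)/\ell$. For each $q\in[0,1]$ there is $\lambda\in(0,2t]$ such that $w=t+\lambda(q-t)$ satisfies $w>tq$ and*
$$d(w\|t)\le R\,d(q\|t),\qquad w\,\phi(q/w)\le E\,d(q\|t).$$

*Proof.* First fix $\lambda\in(0,2t]$ and put $w_0=t(1-\lambda)$. Then $w=w_0+\lambda q$, and $w-tq=w_0(1-q)+\lambda(1-t)q>0$. Let
$$\kappa=\frac{\ell}{\operatorname{logit}t-\operatorname{logit}w_0}.$$
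Then $w_0$ minimizes $x\mapsto\ell x+\kappa d(x\|t)$, and $\kappa\lambda\le\ell$.

We check that (4) applies to $f(q)=w\phi(q/w)+\kappa d(w\|t)$. Differentiation gives
$$r=t\,y\,y_1+\kappa\lambda(1-y)y_2,\qquad y=\frac{w_0}{w},\quad y_1=\frac{w_0(1-q)}{w-tq},\quad y_2=\frac{1-q}{1-w}.$$
The functions $y,y_1,y_2$ decrease, and
$$y_1'=-\frac{w_0\lambda(1-t)}{(w-tq)^2}\le(1-t)y'.$$
On $(0,t]$ we have $y,y_1\ge1-\lambda\ge0.9$ and $y_2\le1/(1-t)$. Therefore
$$r'\le y'\,[ty_1+t(1-t)y-\kappa\lambda y_2]\le0.$$
For $q\ge t$ we have $y_1\le y$, $y_2\le1$ and $0.3\le y\le1-\lambda$. Therefore
$$r(q)-r(t)\le\big(y-(1-\lambda)\big)\big(t(y+1-\lambda)-\kappa\lambda\big)\le0.$$
Thus (4) holds.

Now fix $q$, and take the largest $\lambda\le2t$ with $d(w\|t)\le R\,d(q\|t)$. If equality holds, the claim follows from (4) and
$$f(0)\le\ell E+\kappa d(E\|t)=\ell(E+\kappa R).$$
Otherwise $\lambda=2t$. Concavity of the logit on $(0,1/2)$ gives $\kappa d(w_0\|t)\le\ell(t-w_0)/2$. Hence $f(0)/\ell\le t-t^2\le E$, and (4) again gives the claim. ∎

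Conditioning on the whole center changes the sequential law of $X$. The next lemma bounds the effect.

**Lemma V.3.** *In Lemma II.2, let $X_s\in\{0,1\}$, and put*
$$u_s=P(X_s=1\mid X_{<s},O_{\le s}),\qquad \bar u_s=P(X_s=1\mid X_{<s},O).$$
*Let $J_s\in\{0,1\}$ be a function of $(X_{<s},O_{\le s})$, with $\mathbb E\sum J_s\phi(u_s)=O(k)$. Then*
$$\sum_sJ_s\phi(\bar u_s)\preceq\sum_sJ_s\phi(u_s)+t\,\Xi.$$

*Proof.* Put
$$S_u(x)=tx\log u+(1-tx)\log\frac{1-tu}{1-t}.$$
This is the conditional mean, given $X=x$, of the log-likelihood ratio of $\mathrm{Bern}(tu)$ to $\mathrm{Bern}(t)$ at the channel output. Under $\mathrm{Bern}(u)$ it has mean $\phi(u)$ and second moment $O(\phi(u))$.

With $b=(1-t\bar u)/(1-tu)$, the weighted AM–GM inequality gives the mixability bound (cf. [18])
$$\Big(\mathbb E_{\mathrm{Bern}(u)}e^{(S_{\bar u}-S_u)/t}\Big)^t\le b^{1-t}\big(\bar u+(1-u)b\big)^t\le(1-tu)b+t\bar u=1.$$
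Conditioning successively on $(O,X_{<s})$, we obtain
$$\mathbb E\exp\Big(\frac1t\sum_sJ_s\big(S_{\bar u_s}-S_{u_s}\big)(X_s)-\Xi\Big)\le1.$$
By Markov's inequality, $\sum J_sS_{\bar u_s}(X_s)\preceq\sum J_sS_{u_s}(X_s)+t\,\Xi$. By Jensen's inequality, $\mathbb E\sum J_s\phi(\bar u_s)=O(k)$. Now apply (1) to each sum in its own filtration. ∎

For $u,v\in[0,3]$, define
$$z(u,v)=\begin{cases}uv,&\min(u,v)\le1,\\ \max(u,v),&\text{otherwise,}\end{cases}\qquad F(u,v)=\begin{cases}u\,\phi(v),&u\le1,\\ d(tz(u,v)\|tu),&u>1.\end{cases}$$

**Lemma V.4.** *For each $\delta>0$ there is $N=N(\delta,t)$ with the following property. Among any $N$ sequences $(v^i_s)_s$ in $[0,3]$, of equal length and with $\sum_s\phi(v_s^i)\le\Phi$, there are two, $i\ne j$, such that*
$$\max\Big\{\sum_sF(v^i_s,v^j_s),\ \sum_sF(v^j_s,v^i_s)\Big\}\le(1+\delta)\Phi.$$

*Proof.* **An averaged bound.** Write $\phi=\phi_-+\phi_+$ for the parts of $\phi$ supported on $[0,1]$ and $(1,3]$. Put
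$$e(u)=\frac{(u-1)_+}{1-tu},\qquad H(u,v)=\int_1^3\phi''(a)\,\mathbf 1\{a<u\}\,(v-a)_+\,da.$$
We claim that $F(u,v)\le\phi(v)+\Gamma(u,v)$, where
$$\Gamma(u,v)=-\phi_-(u)\phi(v)/\ell+e(u)\phi_-(v)-H(u,v).$$
For $u\le1$, this follows from $\phi(u)\le\ell(1-u)$. For $v\le1<u$, the function $F(u,\cdot)$ and its derivative vanish at $v=1$, and
$$\partial_v^2F=\frac{tu}{v(1-tuv)}\le(1+e(u))\phi''(v).$$
For $u,v>1$, Taylor's formula gives equality.

Let $\chi(u)=u\log u-u+1$, so that $\phi\ge t\chi$. On $[1,3]$,
$$e(u)-\frac{\phi(u)}{\ell}\le[u-1-\chi(u)]+\Big[\frac{tu(u-1)}{1-tu}+0.026\,\chi(u)\Big]\le1.36\log u.$$
Here the first bracket is at most $\log u$. The second is convex, vanishes at $1$, and is below $0.39<0.36\log3$ at $u=3$.

For $1<u\le v$ we also have
$$H(u,v)+H(v,u)=2\phi(u)+\phi'(u)(v-u)\ge t\log u\log v,$$
since $2\chi(u)\ge\log^2u$ and $\phi'(u)\ge t\log u$.

Let $u,v$ be i.i.d., and put $b=\mathbb E\phi_-(u)$ and $m=\mathbb E(\log u)_+$. Then
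$$\mathbb E\Gamma(u,v)\le1.36\,bm-b^2/\ell-tm^2/2\le0,\tag{5}$$
because $1.36^2\ell\le2t$.

**Factorization.** Fix $\xi>0$. Restrict the integral defining $H$ to $a>1+\xi(v-1)$, and call the resulting kernel $\Gamma_\xi$. Then $\Gamma\le\Gamma_\xi\le\Gamma+O(\xi)\phi(v)$.

The restricted integral is the inner product in $L^2[1,3]$ of $\sqrt{a-1}\,\mathbf 1\{a<u\}$ with a function depending on $v$ alone, of squared norm $O((v-1)^2\log(1/\xi))$. The other two terms of $\Gamma_\xi$ have rank one. Since $(u-1)^2=O(\phi(u))$, we can write
$$\sum_s\Gamma_\xi(v^i_s,v^j_s)=C_\xi\Phi\,\langle f_i,g_j\rangle,$$
with all $f_i,g_j$ in the unit ball of a Hilbert space.

**Choice of the pair.** We use Ramsey's theorem, as in [15]. For $N$ large, there are $M$ indices among which the products $\langle f_i,f_j\rangle$, $i\neq j$, differ by at most $1/M$, and likewise the products $\langle g_i,g_j\rangle$. Let $\bar f,\bar g$ be the averages over these indices. The Gram matrices of $(f_i-\bar f)$ and $(g_i-\bar g)$ have operator norm at most $3$. So, for independent uniform $i,j$,
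$$\langle f_i,g_j\rangle-\langle\bar f,\bar g\rangle=\langle f_i-\bar f,g_j\rangle+\langle\bar f,g_j-\bar g\rangle$$
has $L^2$ norm at most $2\sqrt{3/M}$. For some $i\ne j$, it is therefore $O(M^{-1/2})$ in both orders.

By (5), applied at each coordinate, $C_\xi\Phi\langle\bar f,\bar g\rangle\le O(\xi)\Phi$. Choose $\xi$ small and then $M$ large. ∎

### B. Communication converse

**Proposition V.5.** *Let $E$ and $R$ be as in Lemma V.2. If $(R',\gamma)$ is admissible and $R'>R$, then $\gamma\le E$.*

*Proof.* Take the corresponding codes, and fix $\delta<(R'-R)/3$ with $1/\delta\in\mathbb N$. For each $i$ we construct a law $P_i$. We omit the index $i$ from the associated random variables.

**Step 1: the center.** Generate $X\sim\mu(\cdot\mid A_i)$ sequentially, with $q_s=P_i(X_s=1\mid X_{<s})$. Let $w_s$ be given by Lemma V.2, and put $u_s=q_s/w_s$. At step $s$, couple $X_s$ monotonically with $W_s\sim\mathrm{Bern}(w_s)$. Thus $X_s\le W_s$ if $u_s\le1$, and $W_s\le X_s$ otherwise.

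Given $(X,W)$, let the $Y_s\sim\mathrm{Bern}(\tau_sX_s)$ be independent, where
$$\tau_s=\begin{cases}t,&u_s\le1,\\ t\min(u_s,3),&u_s>1,\ W_s=1,\\ t(u_s-3)_+/(u_s-1),&u_s>1,\ W_s=0.\end{cases}$$
Given the past and $X_s=1$, the mean of $\tau_s$ is $t$. Hence $Y$ is an output of the true channel, and $P_i(Y\notin B_i)\le\varepsilon$.

Define
$$\Phi_0=\sum_sW_s\,\phi(\min(u_s,3)),\qquad \Lambda=\sum_s(1-W_s)X_s\log\frac1{1-\tau_s}.$$
The $s$th term of $\Phi_0+\Lambda$ has conditional mean at most
$$w_s[\phi(\min(u_s,3))+\ell(u_s-3)_+]\le w_s\phi(u_s),$$
since $\phi'(3)\ge t\log3\ge\ell$. By Lemma V.2 and (2),
$$\Phi_0+\Lambda\preceq Ek.\tag{6}$$

**Step 2: conditioning on the center.** Put $\imath_1=\log(P_i(W)/\mu(W))$ and $\Delta=(Rk-\imath_1)_+$, and let
$$\Phi_1=\sum_{s:W_s=1}\phi\big(P_i(Y_s=1\mid X_{<s},W)/t\big).$$
The terms with $u_s>1$ are the same as in $\Phi_0$. Lemmas II.2 and V.3, with $O=W$ and $J_s=\mathbf 1\{W_s=1,u_s\le1\}$, give
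$$\imath_1+\Delta\preceq Rk,\qquad\Phi_1\preceq\Phi_0+t\Delta.\tag{7}$$

With probability $1-o(1)$, both $\Phi_0$ and $\Delta$ lie in $[0,k]$. So there are constants $\Phi^*,\Delta^*\in\{\delta k,2\delta k,\dots,k\}$ such that the event
$$\Phi^*-\delta k\le\Phi_0\le\Phi^*,\qquad\Delta^*-\delta k\le\Delta\le\Delta^*\tag{8}$$
has probability at least $\delta^2-o(1)$, on average over $i$.

**Step 3: removing the loss $t\Delta$.** The center has used $\Delta$ less information than allowed. We spend the difference on revealing outputs. Let
$$\theta=\min\{1,\ \Delta^*/(\Phi^*+t\Delta^*)\}.$$
Put each $s$ with $W_s=1$ into a set $T$ independently with probability $\theta$, and let $O=(W,T,Y_T)$. Let $\pi$ be the reference law under which $W\sim\mu$, $T$ is drawn in the same way, and $Y_T$ is i.i.d. $\mathrm{Bern}(t)$. It does not depend on $i$.

Call $s$ *free* if $W_s=1$ and $s\notin T$. Define
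$$v_s=P_i(Y_s=1\mid X_{<s},O)/t,\qquad\Phi_2=\sum_{s\text{ free}}\phi(v_s),\qquad \imath=\log\frac{P_i(O)}{\pi(O)}.$$
Apply Lemmas II.2 and V.3 conditionally on $W$, with $J_s=\mathbf 1\{s\text{ free},\,u_s\le1\}$. Here $\sum r_s=\theta\Phi_1$, and the free terms of $\Phi_1$ have sum $\simeq(1-\theta)\Phi_1$. We obtain
$$\imath\preceq\imath_1+\theta\Phi_1,\qquad\Phi_2\preceq(1-\theta)\Phi_1+t\theta\Phi_1.\tag{9}$$
If $\theta=1$, then $\Phi_2=0$. If $\theta<1$, then
$$(1-\theta+t\theta)(\Phi^*+t\Delta^*)=\Phi^*-(1-2t)\Delta^*\le\Phi^*.$$

Let $G_i$ be the event that
$$\imath\le(R+2\delta)k,\quad\Phi_2\le\Phi^*+\delta k,\quad\Lambda\le Ek-\Phi^*+2\delta k,\quad P_i(Y\notin B_i\mid O)\le k\varepsilon.$$
It is determined by $(X,O)$. By (6)–(9) and Markov's inequality, its average probability is at least $p=\delta^2/2$ for large $k$.

**Step 4: a shared center.** Call $i$ *active* at $o$ if $P_i(G_i\mid o)\ge p/2$. Then $\sum_iP_i(i\text{ is active at }O)\ge pL/2$. An active index satisfies $P_i(o)\le e^{(R+2\delta)k}\pi(o)$. Hence some $o$ has at least $pLe^{-(R+2\delta)k}/2\to\infty$ active indices. Fix this $o$ and $\lceil4N/p\rceil$ of its active indices, with $N$ from Lemma V.4.

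Take i.i.d. uniform variables $U_s$ on $[0,1]$, and generate all the strings $X^i\sim P_i(\cdot\mid o)$ by
$$X^i_s=\mathbf 1\{U_s\le P_i(X_s=1\mid X^i_{<s},o)\}.$$
With probability at least $p/4$, at least $N$ of the events $G_i$ occur. By Lemma V.4, there is therefore a fixed pair $i\ne j$ such that, with probability bounded below independently of $k$,
$$\Lambda^i+\sum_{s\text{ free}}F(v^i_s,v^j_s)\le(E+5\delta)k,\tag{10}$$
and the same holds with $i$ and $j$ exchanged.

**Step 5: a common output.** Define a string $\widetilde Y$ as follows. On $T$ it agrees with $o$. Where $W_s=0$ it is zero. At free coordinates,
$$\widetilde Y_s=\mathbf 1\{U_s\le t\,z(v^i_s,v^j_s)\}.$$
At a free coordinate, $X^i_s$ has conditional mean $\min(v^i_s,1)$, and $\tau^i_s=t\max(v^i_s,1)$. In particular $\widetilde Y_s\le X^i_s$.

For $s\notin T$, take the log-likelihood ratio of the law of $\widetilde Y_s$ given $(U_{<s},X^i_s)$ to $\mathrm{Bern}(\tau^i_sX^i_s)$. Let $\mathcal L_i$ be the sum of these terms. The coordinates with $W_s=0$ contribute $\Lambda^i$. A free coordinate has conditional mean $F(v^i_s,v^j_s)$.

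Weighting by $e^{-\mathcal L_i}$ makes each transition of $(X^i,\widetilde Y)$ dominated by the corresponding transition of $P_i(\cdot\mid o)$. By induction on $s$,
$$\mathbb E\big[e^{-\mathcal L_i}\mathbf 1\{\widetilde Y\notin B_i\}\big]\le P_i(Y\notin B_i\mid o)\le k\varepsilon.$$
The same holds for $j$, since $z$ is symmetric.

By (1) and (10), both $\mathcal L_i$ and $\mathcal L_j$ are at most $(E+6\delta)k$ with probability bounded below. As $B_i$ and $B_j$ are disjoint, $\widetilde Y$ always misses one of them. Thus $k\varepsilon=\Omega(e^{-(E+6\delta)k})$. Letting $\delta\to0$ gives $\gamma\le E$. ∎

### C. Matching protocols

*Proof of Theorem V.1.* For $f(q)=d(tq\|t^2)$, the function $r(q)=t(1-q)/(1-tq)$ decreases. So (4) gives the value of $\eta_1$, attained at $q=0$. Taking $V=K$ shows that $h_\alpha\le\eta_1$. At $q=0$ the output is forced to be zero, so $h_\alpha=\eta_1$ for all $\alpha\in(0,1)$. Theorem III.1 now gives $C_\leftrightarrow=1-\eta_1$ and $C_\to(\gamma)\le1-\eta_1+\gamma$.

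The convex function $x\mapsto d(x\|t)+\ell x$ has minimum $\ell\eta_1$, attained at $\gamma_0=t/(1+t)$. In particular, the first two branches of the formula agree at $\gamma_0$.

For $\gamma_0\le\gamma<t$, use the blocks of Theorem III.1 with $q=0$. Then $N=\lceil b^2e^{b\ell}\rceil$, and the key is the index of an all-zero block. Call a block *light* if it has fewer than $\gamma b$ ones. Put $M=Ne^{-bd(\gamma\|t)}$. There are at most $2M$ light blocks, except with probability $e^{-M/3}$.

Take $b^2$ independent random maps from the indices to $\lceil4M\rceil$ bins. Except with probability $2^{-b^2}$, one of them separates Alice's block from all other light blocks. She sends the number of this map and her bin, at cost $(1-d(\gamma\|t)/\ell)k+O(\log k)$. Bob chooses a block of that bin whose output is all zero.

Alice's block always qualifies. Any other given block is non-light and has zero output with probability at most $(b+1)e^{-b[d(\gamma\|t)+\ell\gamma]}$, because $\gamma\ge\gamma_0$. It shares her bin under a given map with probability at most $1/(4M)$. A union bound gives error $e^{-\gamma k+O(\log k)}$. Fixing the maps by averaging, and using continuity in $\gamma$, we obtain the upper bound in the second branch.

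For $\gamma>\gamma_0$, the lower bound follows from Propositions IV.2(a) and V.5 by letting $E\uparrow\min(\gamma,t)$.

For $\gamma\le\gamma_0$, let $(R,\gamma)$ be admissible and take $\theta<\gamma/\gamma_0$. Propositions IV.2(b) and V.5, with $E=\gamma_0$, give
$$R\le(1-\theta)\eta_1+\theta(\eta_1-\gamma_0).$$
Letting $\theta\uparrow\gamma/\gamma_0$ yields $R\le\eta_1-\gamma$. ∎

## VI. Case study: the doubly symmetric binary source

Let $X,Y$ be uniform on $\{\pm1\}$ with correlation $\rho\in(0,1)$. Put
$$\sigma^2=1-\rho^2,\qquad\lambda=\frac{\rho}{2-\rho^2},\qquad\gamma_{\rm cr}=\sigma^2\lambda^2.$$

**Theorem VI.1.** *For all $\gamma>0$, we have $C_\leftrightarrow(\gamma)=1-(\rho-\sigma\sqrt\gamma)_+^2$. Moreover,*
$$C_\to(\gamma)=\begin{cases}C_\leftrightarrow(\gamma),&0<\gamma\le\gamma_{\rm cr},\\[2pt] 1-\dfrac{\rho^2}{2-\rho^2}+\gamma\ >\ C_\leftrightarrow(\gamma),&\gamma_{\rm cr}<\gamma\le\dfrac{2+\rho}{1+\rho}\,\gamma_{\rm cr}.\end{cases}$$

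### A. An erasure center

Here the center is an erased copy of the output. Fix $0<a\le1-\rho$, and put $R=(1-a)\lambda^2$ and $E=(\sigma^2+a)\lambda^2$. Let $\pi(*)=a$ and $\pi(\pm1)=(1-a)/2$, and write
$$\psi(m)=d\Big(\frac{1+m}2\Big\|\frac12\Big)=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}.$$

**Lemma VI.2.** *For each $m\in[-1,1]$ there are a number $\theta$ with $|\theta|\le|m|$, and laws $p,q$ of $(X,W,Y)$ with $W\in\{+1,-1,*\}$, such that:*

(a) *$X$ has mean $m$ under both laws, and $p_{Y|X}=K$.*

(b) *Under $p$, $Y=W$ when $W\ne*$, and $\mathbb E_p[Y\mid X,W=*]=\tanh2\theta$.*

(c) *$D(q_W\|\pi)\le R\psi(m)$ and $D(q_{XW}\|p_{XW})+a\theta^2\le E\psi(m)$.*

(d) *$q(W=*)=a$ and $|\log(q_{XW}/p_{XW})|=O(|m|)$.*

*Proof.* By symmetry, assume $m\ge0$. Put $u=\lambda m$, so that $\rho m=(1+\sigma^2)u$. Define
$$q(x,y)=\frac{1+mx}2\,K(y\mid x)\,\frac{1-zy}{1-\rho zx}.$$
We choose $z$ so that $\mathbb E_qY=(1-a)u+az$. This is the equation
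$$\sigma^2\frac{z+\rho mz^2}{1-\rho^2z^2}+az=(\sigma^2+a)u.\tag{11}$$

It has a root in $[0,1/\sqrt3]$. To see this, note that both sides are affine in $m$, so it suffices to compare them at $m=1$ and $z=1/\sqrt3$. There the left side is
$$\frac{\sigma^2}{\sqrt3-\rho}+\frac a{\sqrt3}\ge\frac43\rho\sigma^2+\frac a3\ge(\sigma^2+a)\rho\ge(\sigma^2+a)\lambda,$$
where we used $\rho\sigma^2\ge a\rho(1+\rho)\ge a(3\rho-1)$.

Put $\theta=\operatorname{artanh}z$. Since $a\le\sigma^2$, (11) gives
$$u\ge z+z^3/2\ge\theta,\qquad\theta^2\le\sinh^2\theta\le1/2.$$

We have $\mathbb E_q[Y\mid X=-1]\le z\le\mathbb E_q[Y\mid X=1]$. Hence
$$b_x:=\min_y\frac{q(y\mid x)}{(1+zy)/2}=\frac{(1-\rho)(1+zx)}{(1-\rho zx)(1-zx)}.$$
Its mean satisfies $\bar b=\mathbb E_qb_X\ge\sqrt{b_1b_{-1}}\ge1-\rho\ge a$. We may therefore define
$$q(x,*,y)=\frac{1+mx}2\cdot\frac{ab_x}{\bar b}\cdot\frac{1+zy}2,\qquad q(x,y,y)=q(x,y)-q(x,*,y),$$
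$$p(x,w,y)=q(x,w,y)\,\frac{1-\rho zx}{1-zy}.$$
These laws satisfy (a), (b) and (d). Also $D(q_W\|\pi)=(1-a)\psi(\lambda m)\le R\psi(m)$, by the series for $\psi$.

Direct calculation shows that $D(q_{XW}\|p_{XW})+a\theta^2$ equals
$$m\operatorname{artanh}(\rho z)-(1-a)u\theta-\tfrac12\log(1+\sigma^2\sinh^2\theta)+a\Big(\theta^2-\int_\theta^{2\theta}\tanh v\,dv\Big).\tag{12}$$
From $\operatorname{artanh}(\rho z)=\rho\int_0^\theta(1+\sigma^2\sinh^2v)^{-1}dv$ and $u\ge\theta$, we get
$$m\operatorname{artanh}(\rho z)\le(1+\sigma^2)u\theta-\Big(\frac{\sigma^2}3+\frac{\sigma^4}9\Big)\theta^4.$$
From $\log(1+y)\ge y-y^2/2$, with $y=\sigma^2(\theta^2+\theta^4/3)$, we get
$$\tfrac12\log(1+\sigma^2\sinh^2\theta)\ge\frac{\sigma^2\theta^2}2+\Big(\frac{\sigma^2}6-\frac{49\sigma^4}{144}\Big)\theta^4.$$
Using also $\tanh v\ge v-v^3/3$, we find that (12) is at most
$$(\sigma^2+a)\frac{u^2}2+\Big[\frac{5a}4-\frac{\sigma^2}2+\frac{11\sigma^4}{48}\Big]\theta^4.$$

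We claim that the bracket is at most $(\sigma^2+a)/(12\lambda^2)$. This inequality is affine in $a$ and holds at $a=0$. At $a=1-\rho$ we have $\sigma^2=2a-a^2$ and $1/\lambda\ge1+3a$, and the number $a(3+17a)/12$ lies between its two sides.

Since $\theta\le u=\lambda m$, it follows that (12) is at most $E(m^2/2+m^4/12)\le E\psi(m)$. ∎

### B. Communication converse

*Proof of Theorem VI.1.* For the DSBS, $\|K^\star f\|_\alpha\ge\|f\|_\beta$ holds for all $f>0$ exactly when $1-\beta\ge\rho^2(1-\alpha)$ [19]. Thus $h_\alpha=|\alpha'|\rho^2/(|\alpha'|+\sigma^2)$, and optimizing in Theorem III.1 gives $C_\leftrightarrow$. The optimal $|\alpha'|$ is at least $1$ exactly when $\gamma\le\gamma_{\rm cr}$, which proves the first case. The choice $\alpha=1/2$ gives the upper bound in the second case, where this choice is strictly suboptimal for $C_\leftrightarrow$.

Since $E+R=\rho^2/(2-\rho^2)$, it remains to show that an admissible $(R',\gamma)$ with $R'>R$ has $\gamma\le E$. The lower bound then follows from Proposition IV.2(a) by choosing $a$ so that $E\uparrow\gamma$.

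Take the corresponding codes and fix $\delta<R'-R$. For $X\sim\mu(\cdot\mid A_i)$, let $m_s=\mathbb E[X_s\mid X_{<s}]$. Using the laws $p$ and $q$ of Lemma VI.2 at each step defines laws $P_i$ and $Q_i$. Under $P_i$, $Y$ is a true channel output. Put
$$\Lambda=\log\frac{Q_i(X,W)}{P_i(X,W)},\qquad\Phi=\sum_{s:W_s=*}\theta_s^2.$$
Under $Q_i$, (1), (2) and Lemma II.2 give
$$\Lambda+\Phi\preceq Ek,\qquad\Phi\preceq2k,\qquad\log\frac{Q_i(W)}{\pi(W)}\preceq Rk.$$
In addition, $\mathbb E_{Q_i}[e^{-\Lambda}P_i(Y\notin B_i\mid X,W)]\le\varepsilon$.

By pigeonholing $\Phi$, there is a constant $\Phi^*=O(k)$ such that, with average $Q_i$-probability $\Omega(\delta)$,
$$\Phi\le\Phi^*,\qquad Q_i(W)\le e^{(R+\delta)k}\pi(W),\qquad P_i(Y\notin B_i\mid X,W)\le\varepsilon e^{(E+2\delta)k-\Phi^*}.\tag{13}$$
Counting as in Step 4 above, we find one $w$ and at least $k$ indices $i$, each with an $x^i$ such that (13) holds at $(x^i,w)$.

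Let $\theta^i$ be the corresponding vectors on the erased coordinates of $w$. They have squared norm at most $\Phi^*$. Averaging over pairs gives $i\ne j$ with
$$\tfrac12\|\theta^i-\theta^j\|^2\le\Phi^*k/(k-1).$$

Let $V$ be the product law that equals $w$ off the erasures and has means $\tanh(\theta^i_s+\theta^j_s)$ on them. Since $(\log\cosh)''\le1$, its log-likelihood ratio to $P_i(\cdot\mid x^i,w)$ has mean at most $\frac12\|\theta^i-\theta^j\|^2$ and variance $O(k)$. The same holds for $j$.

One of the disjoint sets $B_i,B_j$ has $V$-measure at most $1/2$. For that index, Chebyshev's inequality shows that the conditional error is at least $e^{-\Phi^*-O(\sqrt k)}$. By (13), $\gamma\le E+2\delta$. Let $\delta\to0$. ∎

### C. Examples

**Example VI.3.** The DSBS of [1] has flip rate $0.1$, so $\rho=0.8$ and $\gamma_{\rm cr}\approx0.125$. Theorem VI.1 covers $\gamma\le0.193$. At $\gamma=0.19$ it gives $C_\to\approx0.719$ and $C_\leftrightarrow\approx0.710$.

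**Example VI.4.** The Z-channel of [1] has $t\approx0.0483$, so Theorem V.1 applies. Three messages of total length about $0.953k$ attain every exponent. A single message needs length $(1-o(1))k$ as soon as $\gamma\ge t$.

## AI Statement

This paper was written by an AI system. The calculations were done without software.
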